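# Undecidability of the minimum traffic delay at a two-phase intersection with two-way streams and periodic demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** For constant demand, the minimum average delay of a signal cycle at a two-phase intersection is known in closed form. This paper shows that no algorithm can produce such a solution for all periodic demands. We consider two two-way streams with a common saturated flow rate, a fixed yellow time and unlimited space for queues. The demand is periodic and piecewise constant, with rational data and arbitrarily many pieces. It never exceeds the saturated flow rate, and the intersection is undersaturated on average. We prove that it is undecidable whether the minimum long-run average delay equals a given rational number, even when that number is known to be a lower bound. The proof constructs a demand for which the bound is attained exactly when a given reversible Turing machine has an infinite run. The result concerns the exact minimum and does not exclude approximation.

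## 1. Introduction

Much of the time lost in urban traffic is lost at signals, and the timing of a single intersection is one of the oldest optimization problems of traffic theory. Webster [1] gave delay formulas for fixed-time control. Newell [2] discussed the clearing policy, which ends each green when its queue has disappeared. Helbing and Mazloumian [3] identified demands for which a longer green is better.

Zhang, Jiang, Hu and Jia [4] derived the delay-minimizing cycle of a two-phase intersection with physical queues and constant demand, for both one-way and two-way streams. Their minimum is an explicit expression containing at most a square root. They named time-dependent demand as a task for future work.

Over a finite horizon in discrete time, that task can be treated by dynamic programming [5,6]. For indivisible platoons, Besa Vial et al. [7] minimize the maximum delay at a two-way crossing in polynomial time. Known hardness results let the facility grow with the input. They include NP-completeness for many lanes or roads [7,8], EXP-completeness for the control of queueing networks [9], and undecidability of stability for multiclass networks under priority rules [10].

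However, these results leave open whether the fixed intersection of [4] still has an exact solution when its demand varies periodically. We show that, with two-way streams and periodic piecewise constant rational demand, no algorithm decides whether the minimum average delay equals a given rational number. We know of no earlier undecidability result for an isolated intersection.

Several ingredients come from elsewhere. The coding of Turing machines by piecewise affine maps of the plane is due to Moore [11] and Koiran et al. [12]; see [13] for an area-preserving version. Blondel et al. [14] used Hooper's immortality problem [15] to prove undecidability in control theory. We use its reversible version, due to Kari and Ollinger [16]. The contribution here is to make the switching times follow such a map, and to shape the demand so that no signal control can do better.

Section 2 derives the delay of a specially shaped group of vehicles. Section 3 combines such groups and obtains a lower bound for all controls, with the condition for equality. Section 4 encodes a Turing machine in that condition and states the theorem. Section 5 concludes.

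## 2. Delay of a traffic stream

There are four approaches, two for each phase, all empty at time 0. A *control* is any sequence of greens that alternate between the phases. Each green has arbitrary nonnegative length and is followed by a yellow time $T_y$, during which no vehicle crosses. The control may use full knowledge of the demand.

We normalize the saturated flow rate to 1. Let $A(t)$ count the vehicles of one approach that would have reached the stop line by time $t$ in free flow, with $0\le A'\le1$. Let $g(s,t)$ be the green time of that approach in $[s,t]$. In the kinematic wave model used in [4], the number of vehicles held back at time $t$ is [17,18]

$$Q(t)=\max_{s\le t}\,[A(t)-A(s)-g(s,t)].\tag{1}$$

Vehicles cross in order of arrival, and their total delay is $\int Q\,dt$. For constant demand this gives the delay formula of [4].

The *average delay* of a control is the upper limit, as $t\to\infty$, of the mean delay of the vehicles arriving in $[0,t]$. Its infimum over all controls is denoted by $de_{\min}$. Our lower bounds also hold for the lower limit.

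### 2.1. A batch of vehicles

We choose the time unit so that $T_y=\Lambda$ is a large integer, to be fixed last. Nominally, green $m$ has length $G$ and ends at $t_m=m(G+\Lambda)$. If it actually ends at $t_m+h_m$, we call $h_m$ its *offset*.

The demand is built from a number $\omega>0$ and the following rational data, periodic in $m$:

- numbers $a_m,f_m\in(0,1)$;
- times $B_m$ with $3\Lambda\le B_m\le G-3\Lambda$, where $G/\Lambda$ and $B_m/\Lambda$ do not depend on $\Lambda$;
- continuous piecewise linear functions $\delta_m$ with Lipschitz constant at most $\kappa$, where $\kappa<1-\max_m\max(a_m,f_m)$;
- convex, continuously differentiable, piecewise quadratic functions $\varphi_m$.

All these functions are defined on $\mathbb R$ and have finitely many pieces. Constants $C$ and $O(\cdot)$ may depend on the data and on $\omega$, but not on $\Lambda$ or on the control.

Let $\chi_m$ be the inverse of $x\mapsto x+\delta_m(x)$. Put $\Gamma_m(\zeta)=\zeta^2/2+\varphi_m(\zeta)$, let $k_m$ be the inverse of $\Gamma_m'$, and put $e_m=t_{m+2}-G+B_{m+2}$.

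*Batch $m$* uses an approach served by greens $m-2$, $m$ and $m+2$. Up to an additive constant, its arrival curve is

$$A(t_{m-2}+h)=a_{m-2}\chi_{m-2}(h),\qquad -\Lambda\le h\le\omega,\tag{2a}$$

$$A(t_m+h)=G+h-f_m\chi_m(h),\qquad -\omega\le h\le\omega,\tag{2b}$$

$$A(e_m+u)=G+B_{m+2}+u-k_m(u),\qquad -\omega\le u\le\Lambda.\tag{2c}$$

In each of the two gaps between these intervals, $A$ is first constant and then has slope 1, with the break placed so that $A$ is continuous. Before and after the batch, $A$ is constant.

For large $\Lambda$ this is well defined, and all slopes lie in $[0,1]$. The first stretch of slope 1, which we call the *main platoon*, coincides with nominal green $m$ up to $O(1)$ at each end. The second starts within $O(1)$ of the nominal start of green $m+2$ and ends at $e_m-\omega$.

### 2.2. Delay of a batch

Let $J_m$ be the total delay that batch $m$ would suffer, under a given control, if it were alone on its approach. Suppose that four consecutive greens of the appropriate phases have offsets $h_{m-2},\dots,h_{m+1}$, each at most $2\sqrt\Lambda$ in absolute value. Write $x_j=\chi_j(h_j)$, so that $h_j=x_j+\delta_j(x_j)$, and define

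$$z_m=h_{m-1}-a_{m-2}x_{m-2}-f_mx_m,\qquad \zeta_m=h_{m+1}-h_m+f_mx_m,\qquad u_m=\Gamma_m'(\zeta_m).\tag{3}$$

Within the ranges of (2), a positive $z_m$ is the queue left at the end of green $m$, and a negative $z_m$ indicates extra green time.

Put $\tau_0=t_{m-2}+h_{m-2}$, $\tau_1=t_m+h_m$ and $\tau_2=e_m+u_m$. Since $u_m=O(\sqrt\Lambda)$, we have $\tau_2-\tau_1>4\Lambda$. For $\mu\in[0,4\Lambda]$, use (1) with $s=\tau_0$ on $[\tau_0,\tau_1+\mu]$ and with $s=\tau_1$ on $[\tau_1+\mu,\tau_2]$. Integration gives

$$J_m\ge\int_{\tau_0}^{\tau_2}A\,dt-(\tau_1-\tau_0+\mu)A(\tau_0)-(\tau_2-\tau_1-\mu)A(\tau_1)-\mu g_1-\frac{g_1^2+g_2^2}{2},\tag{4}$$

where $g_1=G+h_m-h_{m-1}$ and $g_2=B_{m+2}+u_m-h_{m+1}$. The integral equals

$$\int_{t_{m-2}}^{e_m}A\,dt-\int_0^{h_{m-2}}A(t_{m-2}+h)\,dh+\int_0^{u_m}A(e_m+u)\,du .$$

We may substitute the formulas (2) for $A(\tau_0)$, for $A(\tau_1)$ and in the last two integrals, even when an argument leaves its stated range. Indeed, $A$ is constant just to the right of the ranges of (2a) and (2b). It has slope 1 just to the left of the ranges of (2b) and (2c). In each case $A$ lies below the formula and enters (4) with a negative sign, so substitution can only lower the bound.

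Take $\mu=4\Lambda$ if $z_m>0$ and $\mu=0$ otherwise, so that $\mu z_m=2\Lambda z_m+2\Lambda|z_m|$. Differentiation shows that $u_m\zeta_m-\int_0^{u_m}k_m$ equals $\Gamma_m(\zeta_m)$ up to a constant. Expanding (4) therefore yields

$$J_m\ge c_m+F_m+S_m+h_mz_m+2\Lambda|z_m|.\tag{5}$$

Here

$$F_m=Gh_{m-1}+B_{m+2}h_{m+1}-2(G+\Lambda)a_{m-2}x_{m-2}-(G+2\Lambda+B_{m+2})(h_m-f_mx_m)+2\Lambda z_m,$$

$$S_m=a_{m-2}\int_0^{h_{m-2}}h\,d\chi_{m-2}(h)+\frac{h_m^2-h_{m-1}^2}{2}+\Gamma_m(\zeta_m)-\frac{h_{m+1}^2}{2}.$$

The constant $c_m$ is rational and independent of the control. The positions of the two stretches of slope 1 give

$$c_m=\int_{t_{m-2}}^{e_m}A\,dt-G(e_m-t_m)-\frac{G^2+B_{m+2}^2}{2}+O(1)=O(\Lambda).$$

*Equality holds in (5) if $z_m=0$ and if $h_{m-3},\dots,h_{m+2}$ and $u_m$ lie in $(-\omega,\omega)$.* In that case, vehicles arriving before $\tau_0$ pass freely. During green $m$, the expression $A(t)-A(\tau_0)-g(\tau_0,t)$ is nonincreasing and first reaches zero at $\tau_1$, so it is the true queue. Likewise, the queue that starts at $\tau_1$ disappears at $\tau_2$, because $k_m(u_m)=\zeta_m$. The remaining vehicles pass freely.

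## 3. Two-phase intersection with two two-way streams

Number the approaches $0,1,2,3$, with the even ones in one phase and the odd ones in the other. We send batch $m$ to approach $m\bmod4$ and discard arrivals before time 0. Batches $m$ and $m+2$ overlap in time, which is why two-way streams are used.

Successive batches on one approach are at least $\Lambda$ apart. Each has at most $G+B_{m+2}+2\Lambda+O(1)<2G$ vehicles, and one batch arrives per time $4(G+\Lambda)$. Thus every approach has demand at most 1 and mean demand below $1/2$. Other batches can only increase the delay of batch $m$, so its actual delay is at least $J_m$.

### 3.1. Choice of the coefficients

We fix, once and for all, an even integer $K\ge4$, rational linear forms $w_m$ on $\mathbb R^2$, a rational $G/\Lambda$, and $K$-periodic rational values of $a_m$, $f_m$ and $B_m/\Lambda$. They satisfy the conditions of section 2.1 and three further conditions.

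(a) Consecutive forms are linearly independent, $w_{m+K}=-w_m$, and

$$w_{m-1}=f_mw_m+a_{m-2}w_{m-2}.\tag{6}$$

(b) The following quadratic form is negative definite:

$$E=\frac12\sum_{m=0}^{2K-1}\Big[\big(a_m+(1-f_m)^2\big)w_m^2-2(1-f_m)w_mw_{m+1}\Big].\tag{7}$$

(c) For every $m$,

$$B_{m+1}-B_{m+2}=(2G+4\Lambda)a_m-(G+B_{m+2})f_m.\tag{8}$$

To construct them, identify linear forms with complex numbers. For $\theta=2\pi/K$, start from

$$w_{2j}=e^{ij\theta},\qquad w_{2j+1}=\tfrac12w_{2j}+\tfrac34w_{2j+2},\qquad V=|w_1|^2=\tfrac{13}{16}+\tfrac34\cos\theta .$$

Then (a) holds with

$$(a_m,f_m)=\Big(\frac12,\frac34\Big)\ \text{ for even }m,\qquad (a_m,f_m)=\Big(\frac3{4V},\frac1{2V}\Big)\ \text{ for odd }m.$$

As $K\to\infty$, the second pair tends to $(12/25,8/25)$.

The form $E$ is invariant under rotation by $\theta$, so it is a multiple of the Euclidean form. The traces of two consecutive brackets in (7) have a sum that tends to

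$$\frac9{16}-\frac58+\Big(\frac{12}{25}+\frac{289}{625}\Big)\frac{25}{16}-\frac{17}{10}=-\frac{29}{100}.$$

Hence (b) holds for large $K$.

Equation (8) expresses $B_{m+1}/G$ as an affine function of $B_{m+2}/G$ with slope $1-f_m$. These maps are uniform contractions. There is thus a unique $K$-periodic solution, and it depends continuously on the coefficients, uniformly in $K$. For the limiting coefficients and $\Lambda/G=0$, substitution shows that the solution is

$$B_m/G=41/83\ \text{ for odd }m,\qquad B_m/G=81/83\ \text{ for even }m.$$

Therefore $3\Lambda<B_m<G-3\Lambda$ when $K$ and $G/\Lambda$ are large.

Finally, replace $w_0,\dots,w_{K-1}$ by nearby rational forms, keeping $w_{m+K}=-w_m$. Since $w_m$ and $w_{m-2}$ are independent, (6) determines nearby rational $f_m$ and $a_{m-2}$. Then (8) determines rational $B_m/\Lambda$. All the strict inequalities persist.

### 3.2. Feature of delay function

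Define the *state* $p_m\in\mathbb R^2$ by $w_{m-1}(p_m)=x_{m-1}$ and $w_m(p_m)=x_m$. Define $v_m$ by $w_m(v_m)=0$ and $f_{m+1}w_{m+1}(v_m)=1$, so that $v_{m+K}=-v_m$. Equations (3) and (6) give

$$p_{m+1}=p_m+\big[\delta_m(w_m(p_m))-z_{m+1}\big]v_m .\tag{9}$$

We use the coordinates $\xi=w_0(p)$ and $\eta=w_1(p)$. A *shear* is a map

$$(\xi,\eta)\mapsto(\xi,\eta+\psi(\xi))\qquad\text{or}\qquad(\xi,\eta)\mapsto(\xi+\psi(\eta),\eta),$$

where $\psi$ is continuous, piecewise linear and rational.

The period of the demand consists of $P$ indices, divided into *rounds* of $2K$ indices. In particular, $P$ is divisible by 4. Number the indices of a round $0,\dots,2K-1$. Each round has one of three types, and all $\delta_m$ and $\varphi_m$ not mentioned are zero.

- An *empty round* has no nonzero function.
- A *shear round* has $\delta_i(x)=\delta(x)$ and $\delta_{i+K}(x)=-\delta(-x)$ for one $i\in\{0,1\}$.
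- A *cost round* has $\varphi_0=\varphi$.

When all $z_m$ vanish, empty rounds and cost rounds leave the state unchanged. A shear round acts by $p\mapsto p+2\delta(w_i(p))v_i$. Any shear can be obtained by repeating a shear round whose $\delta$ is a small multiple of $\psi$, so the bound $\kappa$ is no restriction.

We now add (5) over batches $1,\dots,P$ and collect terms by index. By (8), the terms of $\sum F_j$ that contain $h_m$ or $x_m$ add up to

$$(B_{m+1}-B_{m+2})h_m-\big[(2G+4\Lambda)a_m-(G+B_{m+2})f_m\big]x_m=(B_{m+1}-B_{m+2})\,\delta_m(x_m).$$

In $\sum S_j$, the differences $h_j^2-h_{j-1}^2$ telescope. The remaining terms with index $m$ are

$$s_m=a_m\int_0^{h_m}h\,d\chi_m(h)+\Gamma_m(\zeta_m)-\frac{h_{m+1}^2}{2}.$$

Since the data are periodic, we obtain

$$\sum_{m=1}^P(F_m+S_m)=U_0-U_1+\sum_{m=0}^{P-1}\big[(B_{m+1}-B_{m+2})\delta_m(x_m)+s_m\big].\tag{10}$$

Here $U_j$ is one fixed function of $(h_{jP-1},h_{jP},h_{jP+1})$. It is $O(\Lambda)$ when these offsets are $O(1)$.

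In a shear round, the two terms containing $\delta$ add up to

$$(B_{i+1}-B_{i+2})\,[\delta(x_i)-\delta(-x_{i+K})].$$

By (9) and $w_i(v_i)=0$, the number $x_i+x_{i+K}$ is a fixed linear combination of $z_{i+1},\dots,z_{i+K}$. The displayed quantity is therefore at most $C_0\kappa\Lambda\sum|z_m|$ in absolute value, with the sum taken over that round. The constant $C_0$ depends only on section 3.1. We fix $\kappa$ so that also $C_0\kappa\le1/2$.

Now run (9) from $p_0=p$ with all $z_m=0$, and define

$$\Theta(p)=p_P,\qquad R(p)=\sum_{m=0}^{P-1}s_m .$$

The map $\Theta$ is a composition of shears, and $R$ is continuous and piecewise quadratic. Neither depends on $\omega$ or $\Lambda$. A round entered in state $p'$ contributes to $R$ the amount

$$E(p')\ \text{ if it is empty},\qquad E(p')+\varphi(\ell(p'))\ \text{ if it is a cost round},\tag{11}$$

where $\ell=w_1-(1-f_0)w_0\ne0$.

For general $z_m$, note that the maps (9) are Lipschitz and that the gradient of $s_m$ grows at most linearly. With offsets bounded by $2\sqrt\Lambda$, this gives

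$$|p_P-\Theta(p_0)|\le C\sum_{m=1}^P|z_m|,\qquad \Big|\sum_{m=0}^{P-1}s_m-R(p_0)\Big|\le C\sqrt\Lambda\sum_{m=1}^P|z_m| .$$

For large $\Lambda$, the terms $2\Lambda|z_m|$ in (5) absorb these errors, the contributions of the $\delta_m$, and the terms $h_mz_m$. With $\lambda=\sum_{m=1}^Pc_m=O(\Lambda)$, we arrive at

$$\sum_{m=1}^PJ_m\ \ge\ \lambda+U_0-U_1+R(p_0)+|p_P-\Theta(p_0)| .\tag{12}$$

This holds whenever $h_{-1},\dots,h_{P+1}$ are offsets of consecutive greens and are bounded by $2\sqrt\Lambda$. The same inequality holds in every later period.

### 3.3. Minimum delay

Suppose that $R\ge0$ and that $R(p)\to\infty$ as $|p|\to\infty$. Let $D$ be the zero set of $R$, which is compact. Choose $\omega$ larger than all $|h_m|$ and $|u_m|$ that occur in a period starting in $D$ with all $z_m=0$. Then choose $\Lambda$ large, and put

$$d=\lambda/N,\tag{13}$$

where $N$ is the number of vehicles per period.

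#### 3.3.1 *Case 1: some forward orbit of $\Theta$ stays in $D$*

Choose the offsets along this orbit, with all $z_m=0$. They are bounded, so each batch has a queue of size $O(1)$ and leaves before the next batch on its approach arrives.

Apart from the first few batches, equality holds in (5). In (10), the terms containing $\delta_m$ cancel in pairs, and the $s_m$ add up to zero. Period $j$ therefore has total delay $\lambda+U_j-U_{j+1}$. As $U_j$ is bounded, the average delay is $d$.

After the first few greens, this control is a clearing policy: every green ends exactly when the last queue of its phase disappears.

It remains to bound an arbitrary control, which need not resemble the nominal one. The following argument does not use the orbit and will also serve in Case 2.

*Small delay forces the nominal pattern.* Suppose $J_m\le\Lambda^{3/2}$, and let $I$ be the arrival interval of the main platoon. During $I$ the queue cannot decrease, and it grows at rate 1 whenever the signal is not green.

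Consider an interval between two successive greens of this phase that overlaps $I$ for a time $r$. Its length is at least $2\Lambda$. Since $r^2/2\le J_m$, we have $r<\Lambda$, so the interval contains an endpoint of $I$. At the left endpoint, a queue of at least $r$ persists through the rest of $I$. At the right endpoint, it persists through the rest of the red. In both cases $J_m\ge r\Lambda$. Hence a single green covers $I$, except for at most $J_m/\Lambda$ at each end.

If also $J_{m+1}\le\Lambda^{3/2}$, the greens obtained for $m$ and $m+1$ belong to different phases and are less than $3\Lambda$ apart. They are thus consecutive, and

$$|h_m|\le C+\max(J_m,J_{m+1})/\Lambda\le2\sqrt\Lambda .\tag{14}$$

*Summation over periods.* Call the period boundary $j\ge1$ *quiet* if

$$J_{jP-1}+J_{jP}+J_{jP+1}+J_{jP+2}\le\lambda+1 .$$

At a quiet boundary, (14) shows that $U_j$ is defined and is $O(\Lambda)$. For successive quiet boundaries $j<j'$, we claim that

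$$\sum_{m=jP+1}^{j'P}J_m\ge U_j-U_{j'}+\sum_{i=j}^{j'-1}(\lambda+\sigma_i),\tag{15}$$

with numbers $\sigma_i\ge0$ defined as follows.

If every $J_m$ in the sum is at most $\Lambda^{3/2}$, then (14) allows us to apply (12) in each period. This gives (15) with

$$\sigma_i=R(p_{iP})+|p_{(i+1)P}-\Theta(p_{iP})| .\tag{16}$$

Otherwise some $J_m$ exceeds $\Lambda^{3/2}$. Each of the $j'-j-1$ intermediate boundaries has four batches of total delay above $\lambda+1$. These groups are disjoint, and at most one contains the large term. The sum is therefore at least

$$\Lambda^{3/2}+(j'-j)(\lambda+1)-O(\Lambda).$$

For large $\Lambda$, this gives (15) with all $\sigma_i=1$.

Among the first $n$ periods, we also put $\sigma_i=1$ before the first quiet boundary and after the last one, or everywhere if there is none. The boundaries that are not quiet account for these periods up to $O(\Lambda)$. The total delay of the first $n$ periods is thus at least

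$$n\lambda+\sum_{i<n}\sigma_i-O(\Lambda),\tag{17}$$

with an error independent of $n$. Every control has average delay at least $d$, and so $de_{\min}=d$ in Case 1.

#### 3.3.2 *Case 2: every forward orbit of $\Theta$ leaves $D$*

The sets $\bigcap_{i<n}\Theta^{-i}(D)$ are compact and nested, and their intersection is empty. One of them, say for $n=n_0$, is therefore empty. The function

$$\sum_{i=0}^{n_0-1}\big[R(y_i)+|y_{i+1}-\Theta(y_i)|\big],\qquad y_0,\dots,y_{n_0}\in\mathbb R^2,$$

is continuous and positive, and it tends to infinity with its arguments. It thus has a minimum $\varepsilon>0$.

Among any $n_0$ consecutive numbers $\sigma_i$, either one equals 1 or all are given by (16). Their sum is at least $\min(1,\varepsilon)$. By (17),

$$de_{\min}\ge d+\frac{\min(1,\varepsilon)}{n_0N}>d .\tag{18}$$

## 4. Two-phase intersection with demand encoding a Turing machine

A Turing machine has finitely many states, a finite alphabet, and instructions of two kinds. A *move* changes the state and shifts the head left or right, whatever the symbol read. A *write* changes a given state and scanned symbol into another such pair. A configuration consists of a state and an arbitrary bi-infinite tape, indexed from the head.

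The machine is *reversible* if at most one instruction applies to each configuration and at most one instruction leads to it. We use the following result.

**Kari–Ollinger theorem [16].** *It is undecidable whether a given reversible Turing machine has a configuration from which it runs forever.*

### 4.1. The map

Number the states by integers and the symbols by $1,\dots,k$. Put $b=2k+1$ and $\iota_s(x)=(2s-1+x)/b$. The intervals $\iota_s([0,1])$ are disjoint.

State $q$ is assigned the square $(2q,2q)+[0,1]^2$. In coordinates relative to the squares of the old and new states, the instructions act by

$$\begin{aligned}
\text{right move:}&\quad(\iota_s(\xi),\eta)\mapsto(\xi,\iota_s(\eta))\quad\text{for every }s,\\
\text{left move:}&\quad(\xi,\iota_s(\eta))\mapsto(\iota_s(\xi),\eta)\quad\text{for every }s,\\
\text{write }s\to s':&\quad(\iota_s(\xi),\eta)\mapsto(\iota_{s'}(\xi),\eta),
\end{aligned}$$

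where $\xi,\eta\in[0,1]$. These are affine maps of determinant 1 from closed rectangles $D_1,\dots,D_n$ onto rectangles $D_1',\dots,D_n'$.

By reversibility, the $D_i$ are disjoint, and those in any one square are all vertical strips or all horizontal strips. The same holds for the $D_i'$. Put $D=\bigcup D_i$.

*The machine has an infinite run if and only if some orbit stays in $D$.* A run gives an orbit by coding the half-tapes as $\xi=\iota_{s_0}\iota_{s_1}\cdots$ and $\eta=\iota_{s_{-1}}\iota_{s_{-2}}\cdots$.

Conversely, each coordinate of a point determines a longest word, finite or infinite, whose nested intervals contain it. Complete the two words arbitrarily to a tape. If the point lies in $D_i$, the corresponding instruction applies to this configuration, and the words of the image point are prefixes of the new half-tapes. An infinite orbit therefore gives an infinite run.

We next realize these affine maps by shears. Three shears can translate the $D_i$ to any positions with disjoint $\xi$-projections:

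1. A vertical shear moves the vertical strips to new, widely separated heights and fixes the horizontal strips. All $\eta$-projections are now disjoint.
2. A horizontal shear gives each rectangle its required horizontal position.
3. A vertical shear gives each rectangle its required height.

Each shear function is taken constant near the relevant projections. Let $\Sigma$ be such a composition that centers $D_i$ at $(Li,Lni)$, with $L$ large. Let $\Sigma'$ do the same for $D_i'$.

Every matrix in $SL_2(\mathbb Q)$ is a product of linear shears. By inserting identity factors, we can use the same sequence of shear directions for all $n$ linear parts. Apply these shears about the respective centers. For large $L$, all intermediate images have disjoint projections, so one piecewise linear shear performs each step on all of them. Then apply $\Sigma'^{-1}$.

The resulting composition $\Theta$ agrees with the machine on $D$. Each of its shears is affine near the current image of every $D_i$.

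### 4.2. The delay

It remains to make $R$ nonnegative with zero set $D$. From now on write $(\xi,\eta)=\Sigma(p)$ and $\Sigma(D_i)=X_i\times Y_i$.

For large $L$, the intervals $X_i$ are disjoint, and so are the $Y_i$. Moreover, $X_i+Y_j$ meets $X_r+Y_r$ only if $i=j=r$, because $i+nj=r+nr$ has no other solution in $\{1,\dots,n\}$.

Put $\ell_1=\xi$, $\ell_2=\eta$ and $\ell_3=\xi+\eta$. Since $-E$ is positive definite, we can subtract a small multiple of $\ell_1^2+\ell_2^2+\ell_3^2$ from it and complete squares. This gives

$$-E=\sum_{j=1}^5\gamma_j\ell_j^2,\tag{19}$$

with rational $\gamma_j>0$ and nonzero rational forms $\ell_j$.

Choose $M_j\in SL_2(\mathbb Q)$ with $\ell\circ M_j=\ell_j$. Directly after the rounds for $\Sigma$, insert for each $j$ the shear rounds for $M_j$, one cost round with function $\varphi^{(j)}$, and the shear rounds for $M_j^{-1}$. At the same place insert $\nu$ empty rounds. The map $\Theta$ is unchanged, and (11) gives

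$$R=R_0+\nu E+\sum_{j=1}^5\varphi^{(j)}(\ell_j)\tag{20}$$

as functions of $(\xi,\eta)$. Here $R_0$ does not depend on $\nu$ or on the $\varphi^{(j)}$. It is continuous, grows at most quadratically, and equals a rational quadratic polynomial near each $X_i\times Y_i$.

Any quadratic polynomial in $(\xi,\eta)$ is a sum of quadratic polynomials in $\xi$, in $\eta$ and in $\xi+\eta$. Each of these three forms separates the rectangles. Hence there are continuously differentiable, piecewise quadratic, rational functions $\psi_1,\psi_2,\psi_3$ such that

$$R_0+\sum_{j=1}^3\psi_j(\ell_j)=0\quad\text{on a neighborhood of }\Sigma(D).$$

The gaps between the prescribed intervals can be filled with two quadratic pieces each.

Choose nonnegative functions $\pi_1,\pi_2,\pi_3$ of the same kind that grow quadratically at infinity and vanish exactly on $\bigcup X_i$, $\bigcup Y_i$ and $\bigcup(X_i+Y_i)$, respectively. Then $\Pi=\sum_j\pi_j(\ell_j)$ vanishes exactly on $\Sigma(D)$. Outside the neighborhood above, it is at least a positive multiple of $1+\xi^2+\eta^2$. For a large integer $W$, therefore,

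$$R_0+\sum_{j=1}^3\psi_j(\ell_j)+W\Pi\ \ge\ \Pi\quad\text{everywhere}.\tag{21}$$

Finally, put $\psi_j=\pi_j=0$ for $j=4,5$ and set

$$\varphi^{(j)}(\zeta)=\psi_j(\zeta)+W\pi_j(\zeta)+\nu\gamma_j\zeta^2 .$$

These functions are convex when $\nu$ is large. By (19) and (20), $R$ equals the left side of (21). Thus $R$ is nonnegative, tends to infinity with $|p|$, and has zero set $D$, as section 3.3 requires.

Every choice is effective. The data of section 3.1 do not depend on the machine. The later constants are computed from finitely many rational slopes, coefficients and distances between rectangles, so sufficiently large $L,W,\nu,\omega,\Lambda$ can be found in this order. Dividing all times and vehicle counts by $\Lambda$ makes $T_y=1$ and leaves the flow rates unchanged. Together with sections 3.3 and 4.1 and the Kari–Ollinger theorem, this proves the following.

**Theorem.** *Consider a two-phase intersection with two two-way streams, saturated flow rate 1, yellow time 1 and unlimited space for queues. From any reversible Turing machine one can compute a rational number $d$ and four periodic, piecewise constant demands with rational data, each with values in $[0,1]$ and mean below $1/2$, such that:*

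*(i) if the machine has an infinite run, then $de_{\min}=d$, and the minimum is attained by a control that, after its first few greens, clears the queues with no extra green time;*

*(ii) otherwise $de_{\min}>d$.*

*Consequently, no algorithm decides for such demands whether $de_{\min}\le d$.*

Expressions built from rational numbers by arithmetic operations and real roots can be compared with $d$ algorithmically. Hence no algorithm returns $de_{\min}$ in such a form for all these demands. By (i), the same conclusions hold if the controls are required, as in [4], to clear their queues in every green after an initial transient.

**Corollary.** *For some demand of this kind, the minimum is attained, but not by any control that eventually repeats after a whole number of demand periods.*

*Proof.* Suppose such a control attains $d$. By (17) it has infinitely many quiet boundaries. The numbers $\sigma_i$ in (15) are eventually periodic and have mean zero, so they eventually vanish. By (16), $\Theta$ has a periodic orbit in $D$.

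For each $n$, one can decide whether $D$ contains an orbit of period $n$, and whether $\bigcap_{i<n}\Theta^{-i}(D)$ is empty. Both questions reduce to finitely many rational linear systems. If every machine with an infinite run gave a periodic orbit, running these tests for $n=1,2,\dots$ would decide the problem in the Kari–Ollinger theorem. So some machine has an infinite run but gives no periodic orbit, and its demand has the stated property. ∎

## 5. Conclusion

This paper has examined how far the exact solution of [4] can be extended to time-dependent demand. For two two-way streams and periodic, piecewise constant, rational demand that is undersaturated on average, we have shown that:

(i) It is undecidable whether the minimum average delay equals a given rational lower bound. This remains true among controls that eventually clear their queues in every green.

(ii) For some demands, the minimum is attained by a clearing policy, while no plan that repeats after a whole number of demand periods is optimal.

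The construction uses an unbounded number of demand pieces and platoons arriving at the saturated flow rate. It concerns the exact long-run minimum and does not rule out numerical approximation. It also needs two approaches in each phase, and we leave open whether the problem is decidable for two one-way streams.
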